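\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{coro}[definition]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\hull}{\operatorname{hull}}

\begin{document}
\title{Control of SPDEs through L\'evy intensities:\\
a necessary and sufficient condition for well-posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

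\begin{abstract}
Let $A_u=A_0+\sum_{j=1}^m u_j(t,x)A_j$, where $A_0,\dots,A_m$ are arbitrary L\'evy generators on $\R^d$ and the controls $u_j$ are positive, measurable, bounded and bounded away from zero. We find exactly when every such control determines the state. The answer depends only on a set $\Sigma$ of limit directions of the symbols.
\begin{itemize}
\item If $\Sigma$ has at most one point, then for square integrable initial densities the martingale problem for $A_u$ is well posed. So is the SPDE with operator $A_u^*$, Lipschitz coefficients, and Brownian and Poisson noise, also when the controller has inside information satisfying the Jacod condition.
\item If $\Sigma$ is real and has more than one point, this remains true for controls with two values, but some control with three values produces two different states.
\item If $\Sigma$ is not real, some control with two values does so.
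\end{itemize}
The same criterion decides uniqueness for the Zakai equation with a bounded observation function. As examples, still for square integrable initial densities, we characterize the L\'evy processes that admit all measurable changes of speed bounded above and below, and those that admit all bounded measurable drifts, the coefficients depending on both time and space.
\end{abstract}

\section{Introduction}
Let $A_0,\dots,A_m$ be generators of L\'evy processes in $\R^d$, with symbols defined by $A_je^{i\xi\cdot x}=-\psi_j(\xi)e^{i\xi\cdot x}$. For a control $u(t,x)$ with values in $\U=(0,\infty)^m$ put
\begin{equation}
A_u\varphi=A_0\varphi+\sum_{j=1}^m u_jA_j\varphi,\qquad
A_u^*\varphi=A_0^*\varphi+\sum_{j=1}^m A_j^*(u_j\varphi).
\end{equation}
Thus the controller chooses, at each time and place, the intensities of $m$ mechanisms of drift, diffusion and jumps. Our state equation on $[0,T]\times\R^d$ is
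\begin{align}\label{spde}
dY(t,x)&=[A_u^*Y+a(t,x,Y,u,Z)]dt+b(t,x,Y,u,Z)dB(t)\nonumber\\
&\quad+\int_{\R}c(t,x,Y,u,Z,\zeta)\tilde N(dt,d\zeta);\qquad Y(0)=Y_0\in L^2(\R^d).
\end{align}
The Brownian motion $B$ and the compensated Poisson random measure $\tilde N$, with L\'evy measure $\nu$, are defined on $(\Omega,\{\mathcal F_t\},\mathbf P)$. The real random variable $Z$ is known to the controller from the start. We assume the Jacod condition: the conditional law of $Z$ given $\mathcal F_T$ is absolutely continuous with respect to the law of $Z$.

The coefficients $a,b,c$, the last one regarded as $L^2(\nu)$-valued, are predictable, uniformly Lipschitz in $y$ and continuous in $u$, and
\begin{equation}\label{growth}
|a|+|b|+\|c\|_{L^2(\nu)}\le f_0(x)+L|y|\quad\text{for some }f_0\in L^2(\R^d),\ L<\infty.
\end{equation}
The performance functional is
\begin{equation}
J(u)=\E\Big[\int_0^T\!\!\int_{\R^d}h(t,x,Y,u,Z)\,dx\,dt+k\big((Y(T),\varphi_0),Z\big)\Big].
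\end{equation}
Here $(\cdot,\cdot)$ is the usual pairing and $\varphi_0\in C_c^\infty(\R^d)$. The function $k$ is bounded and continuous, and $h$ is Borel, continuous in $(y,u)$ and dominated by an integrable function of $x$.

Draouil and \O ksendal \cite{DO} obtained maximum principles for insider control problems in which the integro-differential operator depends on the control. These principles presuppose that each control has one state. But a Hamiltonian that is affine in $u$ is maximized at extreme points, so the controls of interest are discontinuous, and the discontinuity may sit in the leading part of the operator. This leads to the following question.

\begin{problem}
For which $A_0,\dots,A_m$ does every measurable control with values in a compact subset of $\U$ determine the state?
\end{problem}

The question can be read in three ways. The operator may act in the form $A_uY$, as in the state equation of \cite{DO}. It may act in the form $A_u^*Y$, as in their Zakai equation. Or one may ask about the underlying process.

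A \emph{feedback control} is a deterministic Borel map $u:[0,T]\times\R^d\to\U$. A c\`adl\`ag process $X$ solves the \emph{martingale problem} for $A_u$ if $\varphi(X(t))-\int_0^tA_u\varphi(s,X(s))ds$ is a martingale for all $\varphi\in C_c^\infty(\R^d)$. For a compact convex set $K\subset\U$ consider the following properties.
\begin{itemize}
\item[(W1)] For every $K$-valued feedback control and every $f\in L^2([0,T]\times\R^d)$, the equation $\partial_tY=A_uY+f$, $Y(0)=0$, has a unique solution $Y\in C([0,T];L^2)$ with $A_1Y,\dots,A_mY$ square integrable. Moreover $\sum_{j\ge1}\|A_jY\|_{L^2}\le C\|f\|_{L^2}$, with $C$ independent of $u$ and $f$.
\item[(W2)] For all data as above and every $K$-valued insider control, \eqref{spde} has a unique square integrable solution, and every nonnegative integrable solution coincides with it. (Section 2 gives the precise classes.) Moreover $J(u^n)\to J(u)$ whenever $K$-valued controls $u^n$ converge to $u$ almost everywhere.
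\item[(W3)] For every $K$-valued feedback control and every initial probability density in $L^2(\R^d)$, the martingale problem for $A_u$ has a solution, which is unique in law.
\end{itemize}
We call a feedback control \emph{ambiguous} if its martingale problem has two solutions with the same bounded initial density, with densities at almost all times, and with different laws at time $T$.

\begin{definition}
Put $\Psi=(\psi_1,\dots,\psi_m)$ and $|\Psi|=\sum_{j\ge1}|\psi_j|$. We call $(\kappa,\sigma)\in[0,\infty)\times\C^m$ a \emph{limit pair} if, for some sequence $\xi_n$,
\begin{equation}
|\Psi(\xi_n)|\to\infty,\qquad \frac{\re\psi_0(\xi_n)}{|\Psi(\xi_n)|}\to\kappa,\qquad \frac{\Psi(\xi_n)}{|\Psi(\xi_n)|}\to\sigma .
\end{equation}
The set of all $\sigma$ that occur is denoted by $\Sigma$.
\end{definition}

\begin{theorem}[Main theorem]\label{main}
Let $A_0,\dots,A_m$ be arbitrary L\'evy generators on $\R^d$.
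\begin{enumerate}
\item If $\Sigma$ has at most one point, then (W1)--(W3) hold for every compact convex $K\subset\U$.
\item If $\Sigma\subset\R^m$ has more than one point, then (W1)--(W3) hold for every line segment $K\subset\U$, but there is an ambiguous control with three values.
\item If $\Sigma\not\subset\R^m$, then there is an ambiguous control with two values.
\end{enumerate}
All three properties fail when $K$ contains the values of an ambiguous control. Hence each of them holds for all $K$ if and only if $\Sigma$ has at most one point.
\end{theorem}

In words, every control determines the state exactly when, up to terms of lower order, the controller can only change the speed of \emph{one symmetric} mechanism. No scaling, moment or nondegeneracy condition is imposed on the generators.

We point out the limits of the theorem. The values of the ambiguous control come from the proof and may be far apart, so we do not classify individual sets $K$. The control depends on both $t$ and $x$. We work without a boundary, and we include noise only in the form \eqref{spde}.

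Uniqueness for measurable coefficients is classical for nondegenerate diffusions on the line \cite{SV}. In the plane there is an $L^2$ theory when the trace of the diffusion matrix is uniformly continuous in $x$ \cite{DK}. For diffusions in dimension $d\ge3$ uniqueness fails, by Nadirashvili \cite{N} and Safonov \cite{S}. For jump processes the usual results ask for continuity in the leading part \cite{BT,CMP} or allow measurable terms only of lower order \cite{J,KuK}. Counterexamples are given in \cite{TTW,KaK}. Uniqueness of bounded integrable solutions of linearized Fokker--Planck equations with one subordinated Laplacian appears in \cite{BR,BSR}. We know of no earlier condition that is necessary and sufficient for general generators.

The proof of sufficiency adapts the $L^2$ perturbation method of Cordes \cite{C} and the mollification used by Figalli \cite{F}. The main work lies in the necessity. There we use convex integration \cite{MuS,T}, which Modena and Sz\'ekelyhidi \cite{MoS} applied to linear transport equations. The idea that very fine structures can keep a large effect goes back to \cite{N,S}, and envelopes defined by iterated circle means are used in \cite{BS}. The step that makes the criterion exact is Proposition \ref{key}: any departure from the condition, however small, can be amplified.

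\section{Reduction to a parametrized equation, and two lemmas}
Let $\bar{\mathbf P}$ be the product of $\mathbf P$ and the law of $Z$, on $\Omega\times\R$ with the filtration $\mathcal F_t\otimes\mathcal B(\R)$. An \emph{insider control} is a field $u(t,x,z,\omega)$ that is predictable for this filtration, jointly with Borel dependence on $x$. As in \cite[Section 3]{DO}, we solve \eqref{spde} with a parameter $z$ and then put $z=Z$. The substitution is well defined because, by the Jacod condition, the law of $(\omega,Z(\omega))$ on $\mathcal F_T\otimes\mathcal B(\R)$ is absolutely continuous with respect to $\bar{\mathbf P}$. From now on we work under $\bar{\mathbf P}$ and suppress $z$.

For $p=1,2$ let $\mathcal L^p$ be the space of predictable fields with $\bar\E\int_0^T\|Y(t)\|_{L^p}^2dt<\infty$. A field in $\mathcal L^2$, respectively $\mathcal L^1$, is a square integrable, respectively integrable, solution of \eqref{spde} if for all $\varphi\in C_c^\infty(\R^d)$ we have, almost everywhere,
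\begin{equation}\label{weak}
(Y(t),\varphi)=(Y_0,\varphi)+\int_0^t[(Y,A_u\varphi)+(a,\varphi)]ds+\int_0^t(b,\varphi)dB+\int_0^t\!\!\int_\R(c,\varphi)\tilde N(ds,d\zeta).
\end{equation}
The right hand side defines $(Y(t),\varphi)$ for every $t$, in particular for $t=T$.

Since $\re\psi_j\ge0$ and $\psi_j(-\xi)=\overline{\psi_j(\xi)}$, the set $\Sigma$ is closed under conjugation, and its real points are probability vectors. In particular, if $\Sigma$ is a single point, that point is real. We call a function $q(\xi)$ \emph{negligible} if for each $\varepsilon>0$ there is $C_\varepsilon$ with $|q|\le\varepsilon(|\Psi|+\re\psi_0)+C_\varepsilon$.

\begin{lemma}\label{negl}
If a continuous function $\Phi$ on $\C^m$ is positively homogeneous of degree one and vanishes on $\Sigma$, then $\Phi(\Psi)$ is negligible.
\end{lemma}
\dproof
Otherwise $|\Phi(\Psi)|>\varepsilon(|\Psi|+\re\psi_0)+n$ at some points $\xi_n$. Since $|\Phi(\Psi)|\le C|\Psi|$, it follows that $|\Psi(\xi_n)|\to\infty$ and that $\re\psi_0(\xi_n)/|\Psi(\xi_n)|$ is bounded. A subsequence gives $\sigma\in\Sigma$ with $|\Phi(\sigma)|\ge\varepsilon$.
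\fproof

For $\varepsilon>0$ put $A_j^\varepsilon=(e^{\varepsilon A_j}-I)/\varepsilon$, put $A_j^0=A_j$, and define $A_u^\varepsilon$ accordingly. For $\varepsilon>0$ and bounded $u$, the operator $A_u^\varepsilon$ generates a Markov jump process with bounded rates.

\begin{lemma}\label{limit}
Let $u^n,u$ be $K$-valued feedback controls, let $0\le\varepsilon_n\to0$, and let $X^n$ solve the martingale problems for $A^{\varepsilon_n}_{u^n}$ with a common initial law. Along a subsequence $X^n$ converges in law to a c\`adl\`ag process $X$, and $X^n(t)\to X(t)$ in law for each $t$. Suppose that for each $\delta>0$ there is a bounded continuous $v$ with
\begin{equation}\label{approx}
\limsup_n\E\int_0^T|u^n-v|(t,X^n(t))dt\le\delta,\qquad \E\int_0^T|u-v|(t,X(t))dt\le\delta .
\end{equation}
Then $X$ solves the martingale problem for $A_u$.
\end{lemma}
\dproof
Continue all processes beyond $T$ with a fixed constant control. For $\varphi\in C_c^\infty$ we have $\|A_j^\varepsilon\varphi\|_\infty\le\|A_j\varphi\|_\infty$, and $A_j^\varepsilon\varphi\to A_j\varphi$ uniformly. Also $\|A_j[\varphi(\cdot/R)]\|_\infty\to0$ as $R\to\infty$, which gives compact containment by optional stopping. Relative compactness follows from \cite[Theorems 3.9.1 and 3.9.4]{EK}. All marginals converge because $t\mapsto\E\varphi(X^n(t))$ is Lipschitz, uniformly in $n$. Since $A_v\varphi$ is bounded and continuous, the martingale identities pass to the limit with an error $O(\delta)$, and $\delta$ is arbitrary.
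\fproof

\section{A sufficient condition}
In this section we prove the positive statements of Theorem \ref{main}. They are covered by the assumption
\begin{equation}\label{good}
\Sigma\text{ has at most one point,}\qquad\text{or}\qquad \Sigma\subset\R^m\text{ and }K\text{ is a segment.}
\end{equation}
Let $\|f\|_\lambda$ be the norm of $e^{-\lambda t}f$ in $L^2([0,T]\times\R^d)$. For a constant $\bar u\in\U$ put
$$Gf(t)=\int_0^te^{(t-s)A_{\bar u}}f(s)ds,\qquad G'f(t)=\int_0^te^{(t-s)A^*_{\bar u}}f(s)ds .$$
All our generators map $L^2$ into the Sobolev space $H^{-2}$, and equations are understood in that space.

\begin{lemma}\label{cordes}
Assume \eqref{good}. There are $\bar u\in\U$ and $\theta<1$ such that, for all large $\lambda$, uniformly over $K$-valued feedback controls,
\begin{equation}\label{contr}
\|(A_u-A_{\bar u})Gf\|_\lambda\le\theta\|f\|_\lambda,\qquad
\|G'(A_u^*-A_{\bar u}^*)f\|_\lambda\le\theta\|f\|_\lambda .
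\end{equation}
Moreover $A_jG$ and $G'A_j^*$ are bounded for $j\ge1$.
\end{lemma}
\dproof
Put $w_\lambda=\lambda+\re\psi_0+\bar u\cdot\re\Psi$. By Plancherel's theorem in $x$ and Young's inequality in $t$, the composition of $G$ or $G'$ with a Fourier multiplier $q$ has norm at most $\sup|q|/w_\lambda$.

By Lemma \ref{negl}, $\im\Psi$ is negligible. Hence $|\Psi|+\re\psi_0\le Cw_\lambda$ for all $\lambda\ge1$. This proves the last statement. It also shows that $\sup|q|/w_\lambda\to0$ as $\lambda\to\infty$ for every negligible $q$.

We claim that $\bar u$ can be chosen so that, for $u\in K$,
\begin{equation}\label{dec}
(u-\bar u)\cdot\Psi=v(u)\,q+(u-\bar u)\cdot r,\qquad |v(u)|\le1,\quad |q|\le\theta_0\,\bar u\cdot\re\Psi,
\end{equation}
with $\theta_0<1$ and $r$ negligible.

If $\Sigma\subset\{\sigma\}$, with $\sigma$ a probability vector, choose $\Lambda>1$ such that $K\subset[\Lambda^{-1},\Lambda]^m$. Take $\bar u=(\Lambda,\dots,\Lambda)$ and
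$$r=\Psi-\sigma\sum_{j\ge1}\re\psi_j,\qquad q=(\Lambda-\Lambda^{-1})\sum_{j\ge1}\re\psi_j,\qquad v(u)=\frac{(u-\bar u)\cdot\sigma}{\Lambda-\Lambda^{-1}} .$$
Then \eqref{dec} holds with $\theta_0=1-\Lambda^{-2}$, and $r$ is negligible by Lemma \ref{negl}. If $K=\{\bar u+v\mathbf e:|v|\le1\}$, take $q=\mathbf e\cdot\re\Psi$, $r=i\im\Psi$ and $\theta_0=\max_j|\mathbf e_j|/\bar u_j$.

By \eqref{dec}, both operators in \eqref{contr} have norm at most $\theta_0+o(1)$ as $\lambda\to\infty$.
\fproof

\begin{theorem}\label{suff}
Assumption \eqref{good} implies (W1) and (W2).
\end{theorem}
\dproof
The solutions in (W1) are exactly the functions $Y=Gg$ with $g\in L^2$ and $g=f+(A_u-A_{\bar u})Gg$. So (W1) follows from Lemma \ref{cordes}.

By Duhamel's formula, $Y\in\mathcal L^2$ solves \eqref{spde} if and only if $Y=\Phi_u(Y)$, where
$$\Phi_u(Y)=e^{tA^*_{\bar u}}Y_0+G'(A_u^*-A^*_{\bar u})Y+G'a+\int_0^te^{(t-s)A^*_{\bar u}}\Big[b\,dB(s)+\int_\R c\,\tilde N(ds,d\zeta)\Big].$$
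This map preserves predictability. Give $\mathcal L^2$ the norm $(\bar\E\|Y\|_\lambda^2)^{1/2}$. We apply \eqref{contr} path by path to the second term, and the It\^o isometry to the last one. The Lipschitz constant of $\Phi_u$ is then at most $\theta'=\theta+C\lambda^{-1/2}$, which is less than $1$ for large $\lambda$. This gives existence and uniqueness.

If $u^n\to u$ almost everywhere, then $\Phi_{u^n}(Y)\to\Phi_u(Y)$ by dominated convergence. Hence the solutions converge in $\mathcal L^2$, and by \eqref{weak} so do their pairings with $\varphi_0$ at time $T$. The payoffs are bounded and converge in $\bar{\mathbf P}$-probability. By absolute continuity, $J(u^n)\to J(u)$.

Finally, let $Y\ge0$ be a solution in $\mathcal L^1$, and let $\eta_\varepsilon\ge0$ be a standard mollifier in $x$. Put
\begin{equation}\label{moll}
Y_\varepsilon=Y*\eta_\varepsilon,\qquad u_\varepsilon=\frac{(uY)*\eta_\varepsilon}{Y_\varepsilon},
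\end{equation}
with $u_\varepsilon$ equal to a fixed point of $K$ where $Y_\varepsilon=0$. Since $K$ is convex, $u_\varepsilon$ is $K$-valued. The field $Y_\varepsilon$ belongs to $\mathcal L^2$. It solves the equation with operator $A^*_{u_\varepsilon}$ and with $Y_0,a,b,c$ mollified. By \eqref{growth} the mollified coefficients are bounded by $f_0*\eta_\varepsilon+LY_\varepsilon$. The estimates above therefore give $\|Y_\varepsilon\|\le C+\theta'\|Y_\varepsilon\|$, uniformly in $\varepsilon$. Hence $Y\in\mathcal L^2$.
\fproof

\begin{theorem}\label{dual}
For every compact convex $K\subset\U$, (W1) implies (W3).
\end{theorem}
\dproof
Let $\pi_t$, $s\le t\le T$, be nonnegative measures of bounded mass that solve $\partial_t\pi=A_u^*\pi$ weakly, and suppose that $\pi_s$ has a density $Y_0\in L^2$. Define $\pi_\varepsilon$ and $u_\varepsilon$ as in \eqref{moll}. Then $\pi_\varepsilon$ is Lipschitz in $t$ with values in $H^2$, and $\partial_t\pi_\varepsilon=A^*_{u_\varepsilon}\pi_\varepsilon$.

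Let $v$ be any $K$-valued feedback control and let $f\in L^2$. By (W1) and time reversal we can solve $\partial_tp+A_vp=-f$, $p(T)=0$. Duhamel's formula for $e^{tA_0}$ gives $\|p(s)\|_{L^2}\le C\|f\|_{L^2}$. Differentiating $(p,\pi_\varepsilon)$, we get
\begin{equation}\label{pair}
\int_s^T(f,\pi_\varepsilon)dt=(p(s),Y_0*\eta_\varepsilon)+\sum_{j\ge1}\int_s^T\big(A_jp,\,(u_j\pi)*\eta_\varepsilon-v_j\pi_\varepsilon\big)dt .
\end{equation}
For $v=u_\varepsilon$ the last term is zero. Hence $\pi$ has a density, with
\begin{equation}\label{kry}
\|\pi\|_{L^2([s,T]\times\R^d)}\le C\|Y_0\|_{L^2}.
\end{equation}
Now take $v=u$. By \eqref{kry} the last term of \eqref{pair} tends to zero, so $\int_s^T(f,\pi)dt=(p(s),Y_0)$. Thus $Y_0$ determines $\pi_t$ for almost all $t$, and by weak continuity for all $t$.

It follows that two solutions of the martingale problem have the same marginals, and that these have $L^2$ densities for all $t$ in a set $I$ of full measure. Suppose their joint laws agree at times $s_1<\dots<s_n$ in $I$, and let $0\le g\le1$ be Borel. The measures
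$$\pi_t=\E[g(X(s_1),\dots,X(s_n));\,X(t)\in\cdot\,],\qquad t\ge s_n,$$
solve the forward equation, and they start from the same $L^2$ density for both solutions. So the joint laws also agree at $s_1,\dots,s_n,t$. Induction and right continuity give uniqueness in law.

For continuous $u$, a solution exists by Lemma \ref{limit} with $u^n=u$ and $\varepsilon_n>0$. For Borel $u$, take continuous $K$-valued controls $u^n\to u$ almost everywhere, and $\varepsilon_n=0$. The marginals of the solutions $X^n$ and of their limit are tight and satisfy \eqref{kry}. Hence \eqref{approx} holds with $v=u^l$ for large $l$.
\fproof

\section{A necessary condition}
Assume now that $\Sigma$ has more than one point. We construct an ambiguous control, first on the torus $\T=(\R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure. The construction is deterministic, and the letters $z,\zeta$ will denote complex numbers. We start from two smooth solutions with two slightly different controls. By adding oscillations we make the controls coincide, without changing the states at times $0$ and $T$.

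\subsection{Plane waves}
Put $Q=[0,T]\times\T$, and let $S$ be a linear subspace of $\R^m$ with complexification $S_\C$. A \emph{flow} is a smooth map $V=(\rho,\mu):Q\to\R\times S$ such that
\begin{equation}\label{flow}
\partial_t\rho=A_0^*\rho+\sum_{j\ge1}A_j^*\mu_j .
\end{equation}
If $\rho>0$, this says that $\partial_t\rho=A_u^*\rho$ with $u=\mu/\rho$. The \emph{wave spaces} are the following subspaces of $\C\times S_\C$:
\begin{equation}\label{wave}
\{\hat\rho=0\}\qquad\text{and}\qquad\{(\kappa+i\tau)\hat\rho+\sigma\cdot\hat\mu=0\}.
\end{equation}
Here $\tau\in\R$, the dot product is bilinear, and $(\kappa,\sigma)$ is a limit pair with $\sigma\cdot\mathbf e\ne0$ for some $\mathbf e\in S$.

\begin{lemma}\label{osc}
For each wave space $\Gamma$ there are phases $\phi_n=\xi_n\cdot x+\tau_nt$, with $\xi_n\in\mathbb Z^d$ and $|\xi_n|+|\tau_n|\to\infty$, that have the following property. For every $\alpha\in C_c((0,T)\times\T;\Gamma)$ there are flows $V_n$, vanishing near $t=0$ and $t=T$, such that $V_n-\re(\alpha e^{i\phi_n})\to0$ uniformly.
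\end{lemma}
\dproof
By linearity and uniform approximation we may take $\alpha=(\hat\rho(t),\hat\mu(t))e^{i\eta\cdot x}$, with $\eta\in\mathbb Z^d$ and $(\hat\rho,\hat\mu)\in C_c^\infty((0,T);\Gamma)$.

If $\Gamma=\{\hat\rho=0\}$, let $\phi_n=nt$ and $\Phi=\re(\hat\mu e^{i\eta\cdot x+int}/(in))$. Then $\rho=\sum_jA_j^*\Phi_j$, $\mu=(\partial_t-A_0^*)\Phi$ is the required flow.

For the other wave spaces we use the inequality
\begin{equation}\label{cs}
|\psi_j(\xi+\eta)-\psi_j(\xi)-\psi_j(\eta)|\le2\sqrt{\re\psi_j(\xi)\,\re\psi_j(\eta)},
\end{equation}
which follows from the L\'evy--Khintchine formula and the Cauchy--Schwarz inequality. Let $\xi_n'$ realize the limit pair $(\kappa,\bar\sigma)$. Put $\lambda_n=|\Psi(\xi'_n)|$ and $\tau_n=\tau\lambda_n+\im\psi_0(\xi_n')$, and let $\xi_n$ be a lattice point nearest to $\xi'_n$. By \eqref{cs}, a bounded shift of $\xi'_n$ changes each symbol by $O(\sqrt{\lambda_n})$. Hence
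$$\big(i\tau_n+\overline{\psi_0(\xi_n+\eta)}\big)/\lambda_n\to\kappa+i\tau,\qquad \overline{\Psi(\xi_n+\eta)}/\lambda_n\to\sigma .$$
The real part of $(\hat\rho,\hat\mu-c_n\mathbf e)e^{i\eta\cdot x+i\phi_n}$ solves \eqref{flow} if we put
$$c_n(t)=\frac{\hat\rho'+\big(i\tau_n+\overline{\psi_0(\xi_n+\eta)}\big)\hat\rho+\overline{\Psi(\xi_n+\eta)}\cdot\hat\mu}{\overline{\Psi(\xi_n+\eta)}\cdot\mathbf e},$$
and $c_n\to0$ uniformly by \eqref{wave}.
\fproof

\subsection{Averaging of controls}
Different oscillations average the control in different coordinates. We call these coordinates \emph{charts}. They are of two kinds.
\begin{itemize}
\item Let $l$ be a real linear form on $\R\times S$ whose complexified kernel is a wave space. The \emph{projective chart} $\chi(u)=(1,u)/l(1,u)$ is defined where $l(1,u)>0$ and takes values in the affine space $\{l=1\}$. The choice $l=\rho$ gives the \emph{identity chart}.
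\item Let $\dim S=1$, identify $S$ with $\R$, and let $\{\hat\mu=z\hat\rho\}$ be a wave space with $z\notin\R$. The \emph{angular chart} $\chi(u)=\arg(u-\bar z)$ is defined on all of $S$.
\end{itemize}
Each chart is a diffeomorphism between open convex sets and maps line segments onto line segments.

An \emph{arc} in $S\times S$ is the preimage of a line segment under $\chi\times\chi$, for some chart $\chi$. The \emph{hull} of a subset of $S\times S$ is its smallest superset that contains every arc whose endpoints it contains. Hulls are convex, because of the identity chart. The hull of an open set is open, because an arc can be translated slightly in its chart. If $C\subset S$ is convex, then $C\times C$ is its own hull.

Write $\Delta_C=\{(u,u):u\in C\}$. Given $u_*\in S$ and a Euclidean norm on $S$, write $E_\delta=\{(u_*,u_*+v):|v|\le\delta\}$. The next result says that averaging can double the difference between two controls.

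\begin{proposition}\label{key}
There are a subspace $S$, a simplex $K\subset S\cap\U$ with interior $K^\circ$ in $S$, a point $u_*\in K^\circ$ and $\delta>0$ such that
\begin{equation}\label{double}
E_{2\delta}\subset\hull(\Delta_{K^\circ}\cup E_\delta)\subset K^\circ\times K^\circ .
\end{equation}
Here $\dim S=1$ if $\Sigma\not\subset\R^m$, and $\dim S=2$ otherwise.
\end{proposition}
\dproof
In each case below we choose $S$, a family of charts containing the identity chart, an open convex set $D\subset S$ and a point $u_*\in D$. Using only these charts can only make hulls smaller. We also give a group of translations or dilations that preserves the corresponding arcs and can move any finite subset of $D$ into $\U$.

\medskip
\emph{Step 1: Linearization.}
Let $\mathcal B\subset D\times S$ be the smallest set that contains $D\times\{0\}$ and $\{u_*\}\times\{|v|\le1\}$, and whose image under each tangent map
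$$(u,v)\mapsto(\chi(u),\chi'(u)v),$$
taken where $\chi$ is defined, is convex. Its fibres $\mathcal B(u)$ are convex and symmetric about $0$. We claim that it is enough to prove
\begin{equation}\label{all}
\mathcal B(u_*)=S .
\end{equation}
Consider the pairs $(u,v)$ for which there are a finite set $C\subset D$ and vectors $v_\delta\to v$ such that $(u,u+\delta v_\delta)\in\hull(\Delta_C\cup E_\delta)$ for all small $\delta$. They include the generators of $\mathcal B$. Since $\chi(u+\delta v_\delta)=\chi(u)+\delta\chi'(u)v+o(\delta)$, their image under each tangent map is convex. So they include all of $\mathcal B$.

Given \eqref{all}, apply this at $u_*$ to finitely many vectors whose convex hull contains the ball of radius $3$. We get a finite set $C$ with $E_{2\delta}\subset\hull(\Delta_C\cup E_\delta)$ for all small $\delta$. Move $C\cup\{u_*\}$ into $\U$ by the group. The set $S\cap\U$ is an open half-line or an open sector of angle less than $\pi$. It therefore contains a simplex $K$ with $C\cup\{u_*\}\subset K^\circ$, and \eqref{double} holds for small $\delta$.

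\medskip
\emph{Step 2: The case $\Sigma\not\subset\R^m$.}
Choose a limit pair $(\kappa,\sigma)$ and $\mathbf e\in\U$ with $\sigma\cdot\mathbf e\notin\R$, and identify $S=\R\mathbf e$ with $\R$. Then $\{\hat\mu=z\hat\rho\}$ is a wave space for every $z$ on the line
$$\mathcal Z=\{-(\kappa+i\tau)/(\sigma\cdot\mathbf e):\tau\in\R\},$$
and this line is \emph{not vertical}. Each $z\in\mathcal Z$ gives a chart $\chi_z$ whose derivative is a constant multiple of $|u-z|^{-2}$. It is the angular chart if $z\notin\R$, and it is $1/(u-z)$ on $\{u>z\}$ if $z\in\R$.

Put $g(u)=\sup\mathcal B(u)$, so that $g\ge0$ and $g(u_*)\ge1$. Suppose that $g(u_*)<\infty$. By the identity chart, $g$ is then finite and concave on $D$. Moreover $g(u)|u-z|^{-2}$ is a concave function of $\chi_z(u)$. For differentiable $g$ this means that
\begin{equation}\label{H}
H_z(u)=g'(u)-\frac{2(u-\re z)g(u)}{|u-z|^2}\quad\text{is nonincreasing.}
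\end{equation}

If $\mathcal Z$ is horizontal, take $D=\R$, any $u_*$, and the group of translations. A nonnegative concave function on $\R$ is constant. So $H_z(u)$ is negative for $u>\re z$ and tends to $0$ as $u\to\infty$, which contradicts \eqref{H}.

Otherwise $\mathcal Z$ meets $\R$ in one point. Shift the coordinates $u$ and $z$ so that this point is $0$. Take $D=(0,\infty)$, any $u_*\in D$, and the group of dilations. Concavity and nonnegativity of $g$ show that $g(u)/u$ is nonincreasing. Concavity of $g(u)/u^2$ in the variable $1/u$ shows in the same way that $g(u)/u$ is nondecreasing. Hence $g(u)=\gamma u$ with $\gamma>0$, and
$$H_z(u)+\gamma=2\gamma\,\frac{|z|^2-u\re z}{|u-z|^2}.$$
Since $\mathcal Z$ is not vertical, it contains a point with $\re z>0$. For this point the right hand side is negative for large $u$ and tends to $0$, again contradicting \eqref{H}. This proves \eqref{all}.

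\medskip
\emph{Step 3: The case $\Sigma\subset\R^m$.}
Take limit pairs $(\kappa_1,\sigma^1)$ and $(\kappa_2,\sigma^2)$ with $\sigma^1\ne\sigma^2$. Let $S$ be spanned by $\mathbf 1=(1,\dots,1)$ and $\sigma^1-\sigma^2$. Since $\sigma^i\cdot\mathbf 1=1$, the functions $s_i=\kappa_i+\sigma^i\cdot u$ are affine coordinates on $S$, in which the direction $\mathbf 1$ is $(1,1)$. The wave spaces with $\tau=0$ give the projective charts
$$\chi_1(s)=(1/s_1,\ s_2/s_1),\qquad \chi_2(s)=(1/s_2,\ s_1/s_2).$$
Let $u_*$ be the point $s=(1,1)$, let $D=\{|s_1-s_2|<3\eta(s_1+s_2)\}$, and take the group of dilations of $s$. If $\eta\in(0,1/3)$ is small, large dilations move finite subsets of $D$ into $\U$.

Write a tangent vector at $s$ as $(s_1r_1,s_2r_2)$. The derivative of $\chi_1$ sends it to
\begin{equation}\label{tan}
\big(-r_1/s_1,\ (s_2/s_1)(r_2-r_1)\big).
\end{equation}
For $t>0$ let $R_t$ be the closure of the fibre of $\mathcal B$ at $s=(t,t)$, written in the variables $r$. Put $R=\bigcap_{t>0}R_t$. This set is convex and symmetric, and it contains $0$. We establish three rules.

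\smallskip
(a) \emph{If $t'<t$, then $R_t\subset R_{t'}$.}
In the identity chart, combine $r$ at $(t,t)$, with weight $p$, and $0$ at $(t_0,t_0)$, where $t'=pt+(1-p)t_0$. The result is $(pt/t')r$, which tends to $r$ as $t_0\to0$.

\smallskip
(b) \emph{If $r\in R_1$ and $r'\in R$, then $(r_1,\,r_1+r_2'-r_1')$ and $(r_2+r_1'-r_2',\,r_2)$ belong to $R$.}
Fix $t$. In the chart $\chi_1$, combine $r$ at $(t_0,t_0)$, with weight $p$, and $r'$ at $(t_1,t_1)$, where $1/t=p/t_0+(1-p)/t_1$. By (a) this is allowed for $t_0\le1$. By \eqref{tan} the result $r''\in R_t$ satisfies
$$r_1''=\frac{tp}{t_0}r_1+\frac{t(1-p)}{t_1}r_1',\qquad r_2''-r_1''=p(r_2-r_1)+(1-p)(r_2'-r_1').$$
As $t_0\to0$ and $t_1\to\infty$ we have $p\to0$ and $tp/t_0\to1$. This gives the first vector. The chart $\chi_2$ gives the second.

\smallskip
(c) \emph{If $(y,y)\in R$, then $\frac{y}{4(1+\eta)}(1,1+2\eta)\in R$.}
Fix $t$. In the identity chart take the midpoint of $(y,y)$ at $(t,t)$ and $0$ at $t(1+2\eta,1-2\eta)$. This gives $r=\frac y2(\frac1{1+\eta},\frac1{1-\eta})$ at the point $t(1+\eta,1-\eta)$. In the chart $\chi_1$ combine it, with weight $(1+\eta)/2$, and $0$ at $t(1-\eta,1+\eta)$. The base point becomes $(t,t)$, and \eqref{tan} gives the stated vector.

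\smallskip
Since $R_1$ contains a neighbourhood of $0$, rule (b) with $r'=0$ gives $(y,y)\in R$ for some $y>0$. Rule (c) then gives $r'\in R$ with $\varepsilon=r_2'-r_1'>0$. Using (b) first with this $r'$ and then with $0$, we get for every $y$
$$(y,y)\in R\ \Longrightarrow\ (y,y+\varepsilon)\in R\ \Longrightarrow\ (y+\varepsilon,y+\varepsilon)\in R .$$
So $R$ contains the line spanned by $(1,1)$. By (c) it also contains the line spanned by $(1,1+2\eta)$, and hence $R=\R^2$. The convex set $\mathcal B(u_*)$ is therefore dense, and \eqref{all} follows.
\fproof

\subsection{A Liouville theorem}
Fix the objects of Proposition \ref{key}, and put $\Delta=\Delta_{K^\circ}$ and $\mathcal O=\hull(\Delta\cup E_\delta)$. The set $\Delta$ and the relative interior of $E_{2\delta}$ are open convex neighbourhoods of $(u_*,u_*)$ in complementary affine subspaces, so their convex hull is open. By \eqref{double} the hull of this open set is $\mathcal O$. Hence $\mathcal O$ is open. Define the open set
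$$\mathcal W=\{W=(\rho,\rho u;\rho',\rho'u'):\ \rho,\rho'>0,\ P=(u,u')\in\mathcal O\}.$$
We say that $W$ \emph{lies over} $P$, and we put $\ell(W)=1+\rho+\rho'$.

A vector $\alpha$ is \emph{admissible at} $W$ if $\alpha\in\Gamma\times\Gamma$ for some wave space $\Gamma$, and $W+\re(\alpha w)\in\mathcal W$ for all complex $|w|\le1$. In that case put
$$M_\alpha F(W)=\frac1{2\pi}\int_0^{2\pi}F\big(W+\re(\alpha e^{i\vartheta})\big)d\vartheta .$$
We call $F:\mathcal W\to\R$ \emph{wave subharmonic} if it is upper semicontinuous, $F\le C\ell$ for some $C$, and $F(W)\le M_\alpha F(W)$ whenever $\alpha$ is admissible at $W$.

Adding an affine function preserves this property. Also, such an $F$ is convex along every real direction $\alpha\in\Gamma\times\Gamma$, because $F(W+\alpha\re w)$ is a subharmonic function of $w$ that depends only on $\re w$. In particular,
\begin{equation}\label{cvx}
F\text{ is convex in }P\text{ when }\rho\text{ and }\rho'\text{ are fixed.}
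\end{equation}

\begin{lemma}\label{liou}
If $F$ is wave subharmonic and $F\le0$ over $\Delta$, then $F\le0$ on $\mathcal W$.
\end{lemma}
\dproof
We first show that a wave subharmonic $F$ that is nonpositive over the endpoints of an arc in $\mathcal O$ is nonpositive over the whole arc. Let $W=(V;V')$ lie over the point of the arc with parameter $p\in(0,1)$.

For a projective chart, choose $W_i=(V_i;V_i')$, $i=0,1$, over the endpoints with $l(V_i)=l(V)$ and $l(V_i')=l(V')$. The segment $[W_0,W_1]$ lies over the arc and contains $W$. Its direction belongs to $\ker l\times\ker l$, so $F(W)\le0$ by convexity.

For an angular chart, use the complex coordinates $\zeta=\rho(u-\bar z)$ and $\zeta'=\rho'(u'-\bar z)$. The real linear map $(\rho,\mu)\mapsto\mu-\bar z\rho$ sends $\re(w(1,z))$ to $i(\im z)w$. Hence the mean value inequality says that $F$ is plurisubharmonic in $(\zeta,\zeta')$. Let $\beta,\beta'$ be the increments of $\arg\zeta,\arg\zeta'$ along the arc. Both lie in $(-\pi,\pi)$. The holomorphic curve
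$$w\mapsto\big(\zeta e^{i\beta(w-p)},\ \zeta'e^{i\beta'(w-p)}\big),\qquad 0\le\re w\le1,$$
passes through $W$ and lies over the point of the arc with parameter $\re w$. Along it $F$ is subharmonic, nonpositive on the two boundary lines, and at most $C\exp(\max(|\beta|,|\beta'|)|\im w|)$. The Phragm\'en--Lindel\"of theorem for a strip of width one gives $F(W)\le0$.

Now let $F$ be as in the statement, and suppose that $s=\sup F/\ell>0$. Each point of $E_\delta$ is the midpoint of $(u_*,u_*)\in\Delta$ and a point of $E_{2\delta}\subset\mathcal O$. By \eqref{cvx}, $F-\frac s2\ell\le0$ over $\Delta\cup E_\delta$. By the first part the same holds over the hull of this set, which is $\mathcal O$. Thus $s\le s/2$, a contradiction.
\fproof

\subsection{Construction of the ambiguous control}
A \emph{flow pair} is a pair of flows $W=(V;V')$ with values in $\mathcal W$. Let $f:Q\times\mathcal W\to[0,\infty)$ be continuous with $f\le C\ell$, and write $y=(t,x)$. Define
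$$f_0=f,\qquad f_{k+1}(y,W)=\inf\{M_\alpha f_k(y,\cdot)(W):\alpha\text{ admissible at }W\}.$$
The sequence decreases, since $\alpha=0$ is admissible. Each $f_k$ is jointly upper semicontinuous, by Fatou's lemma and because admissibility of a fixed $\alpha$ is an open condition on $W$. We call $F=\lim f_k$ the \emph{envelope} of $f$. By monotone convergence, $F(y,\cdot)$ is wave subharmonic.

\begin{lemma}\label{real}
For every flow pair $W$ and every $\varepsilon>0$ there is a flow pair $\tilde W$, equal to $W$ near $t=0$ and $t=T$, such that
$$\int_Qf(y,\tilde W(y))dy\le\int_QF(y,W(y))dy+\varepsilon .$$
\end{lemma}
\dproof
By monotone convergence and induction it suffices to find $\tilde W$ with $\int f_k(y,\tilde W)\le\int f_{k+1}(y,W)+3\varepsilon$. The function $f_{k+1}(y,W(y))$ is bounded and upper semicontinuous. So it has a continuous strict majorant $g$ whose integral exceeds its own by at most $\varepsilon$.

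At each $y$ there is $\alpha$, admissible at $W(y)$, with $M_\alpha f_k(y,\cdot)(W(y))<g(y)$. Both properties persist near $y$. By compactness we can cover $Q$, up to a null set, by finitely many disjoint open boxes $Q_i\subset(0,T)\times\T$ such that one vector $\alpha_i$ works on all of $\overline{Q_i}$. The points $W(y)+\re(\alpha_iw)$, with $y\in\overline{Q_i}$ and $|w|\le1$, form a compact subset of $\mathcal W$.

Take $\theta_i\in C_c(Q_i;[0,1])$. Apply Lemma \ref{osc} to both components of $\theta_i\alpha_i$, with the same phases, and add the resulting flows to $W$. For large $n$ this gives flow pairs $W_n$. For continuous $\Phi$ the Riemann--Lebesgue lemma gives
$$\int_Q\Phi(y,W_n)dy\to\sum_i\int_{Q_i}M_{\theta_i(y)\alpha_i}\Phi(y,\cdot)(W(y))dy .$$
Approximating $f_k$ from above, we see that $\limsup_n\int f_k(y,W_n)$ is at most the right hand side with $\Phi=f_k$. This is at most $\int g+\varepsilon$, provided that each $\theta_i$ equals $1$ outside a subset of $Q_i$ of sufficiently small measure.
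\fproof

We now measure how far a pair of controls is from being one control with values at the vertices of $K$. Put
$$\gamma(P)=\inf\{p\in[0,1]:P\in p\,\mathcal O+(1-p)\Delta\}.$$
This function is convex on $\mathcal O$, hence continuous. It vanishes on $\Delta$, and $|u-u'|\le C\gamma(P)$. Let $d_K(u)$ be the distance from $u$ to the set of vertices of $K$, and define
$$\mathcal E(W)=\ell(W)\big(\gamma(P)+d_K(u)\big),\qquad \mathcal D(W,W_0)=|W-W_0|+|P-P_0| .$$

\begin{lemma}\label{cost}
There is $C_0\ge1$ such that, for all $N>0$ and $W_0\in\mathcal W$, the envelope $F$ of $N\mathcal E+\mathcal D(\cdot,W_0)$ satisfies $F(W_0)\le C_0\mathcal E(W_0)$.
\end{lemma}
\dproof
The constants below do not depend on $N$ or $W_0$. We always have $\mathcal D(W,W_0)\le C(\ell(W)+\ell(W_0))$. If the two points have the same $\rho,\rho'$, then $\mathcal D(W,W_0)\le C\ell(W)|P-P_0|$.

Let $W$ lie over $(u,u)\in\Delta$, and write $u=\sum p_iv_i$, where the $v_i$ are the vertices. The barycentric coordinates $p_i$ are Lipschitz in $u$, so $\sum p_i|v_i-u|\le Cd_K(u)$. Apply \eqref{cvx} to the diagonal points given by $u+s(v_i-u)$ and let $s\uparrow1$. The term $N\mathcal E$ tends to zero at these points, and we get
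\begin{equation}\label{diag}
F(W)\le\mathcal D(W,W_0)+C\ell(W)d_K(u)\qquad\text{over }\Delta .
\end{equation}
In particular $F\le C_1(\ell+\ell(W_0))$ over $\Delta$. By Lemma \ref{liou} this bound holds on all of $\mathcal W$.

Now write $P_0=(u_0,u_0')=pP_1+(1-p)P_2$ with $P_1\in\mathcal O$ and $P_2\in\Delta$. Then $(1-p)|P_2-P_0|=p|P_1-P_0|\le Cp$. Using \eqref{cvx}, with the last bound at $P_1$ and \eqref{diag} at $P_2$, we obtain
$$F(W_0)\le\ell(W_0)\big[2C_1p+C(1-p)\big(|P_2-P_0|+d_K(u_0)\big)\big]\le C_0\,\ell(W_0)\big(p+d_K(u_0)\big).$$
It remains to take the infimum over $p$.
\fproof

We can now carry out the iteration. By the proof of Lemma \ref{osc} there are $\xi_0\in\mathbb Z^d\setminus\{0\}$ and $\mathbf e\in S$ with $\overline{\Psi(\xi_0)}\cdot\mathbf e\ne0$. Then
$$\tilde V=\re\Big[\Big(t,\ -\frac{1+t\,\overline{\psi_0(\xi_0)}}{\overline{\Psi(\xi_0)}\cdot\mathbf e}\,\mathbf e\Big)e^{i\xi_0\cdot x}\Big]$$
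is a flow, and so is the constant $V=(1,u_*)$. Since $\mathcal W$ is open, $W_1=(V;V+\varepsilon_0\tilde V)$ is a flow pair for some $\varepsilon_0>0$.

Given $W_n$, apply Lemmas \ref{real} and \ref{cost} to $f(y,W)=4C_0\mathcal E(W)+\mathcal D(W,W_n(y))$. We get a flow pair $W_{n+1}$ with
$$4C_0\int_Q\mathcal E(W_{n+1})+\int_Q\mathcal D(W_{n+1},W_n)\le C_0\int_Q\mathcal E(W_n)+2^{-n}.$$
Hence both $\sum_n\int\mathcal E(W_n)$ and $\sum_n\int\mathcal D(W_{n+1},W_n)$ are finite. The second sum shows that the densities and the controls converge in $L^1(Q)$. The first shows that the two limit controls agree and take their values at the vertices of $K$. We have thus obtained the following result.

\begin{theorem}\label{torus}
Suppose that $\Sigma$ has more than one point, and let $K$ be as in Proposition \ref{key}. There are smooth $K$-valued controls $u^n,u'^n$ on $Q$ that converge in $L^1(Q)$ to one control $u$ with values at the vertices of $K$. The forward equations for $u^n,u'^n$ have smooth positive solutions $\rho_n,\rho_n'$, which converge in $L^1(Q)$ and satisfy
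\begin{equation}\label{ends}
\rho_n(0)=\rho_n'(0)=1,\qquad\rho_n(T)=1,\qquad\rho_n'(T)=1+\varepsilon_0T\cos(\xi_0\cdot x).
\end{equation}
\end{theorem}

In particular, approximation by smooth controls cannot select one of the two states.

\medskip
\noindent Proof of Theorem \ref{main}.\quad
The positive statements are Theorems \ref{suff} and \ref{dual}. For the negative ones, extend the controls of Theorem \ref{torus} periodically to $\R^d$. Take a Borel version of $u$ whose values are all vertices of $K$, and let $\rho=\lim\rho_n$.

Let $X^n$ be the jump process with generator $A^\varepsilon_{u^n}$, started from the uniform law on $[0,2\pi]^d$. Its law modulo $2\pi$ has a density $\bar\rho_n$, which solves $\partial_t\bar\rho_n=(A^\varepsilon_{u^n})^*\bar\rho_n$. This evolution is a contraction of $L^1(\T)$, so
$$\sup_t\|\bar\rho_n(t)-\rho_n(t)\|_{L^1}\le\int_0^T\big\|\big((A^\varepsilon_{u^n})^*-A^*_{u^n}\big)\rho_n\big\|_{L^1}dt .$$
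Since $\rho_n$ and $u^n$ are smooth, we can choose $\varepsilon=\varepsilon_n\le1/n$ so that this is at most $1/n$.

Let $X$ be a limit as in Lemma \ref{limit}. Modulo $2\pi$ it has density $\rho(t)$ for almost all $t$, so $X(t)$ itself has a density for these $t$. For continuous periodic $v$, both quantities in \eqref{approx} equal $\int_Q|u-v|\rho$, which can be made arbitrarily small. So $X$ solves the martingale problem for $A_u$.

The controls $u'^n$ give a second solution $X'$ in the same way. By \eqref{ends} the laws of $X(T)$ and $X'(T)$ differ, so $u$ is ambiguous. The simplex $K$ has three vertices in case 2 and two in case 3.

Finally, let a compact convex set contain the values of an ambiguous control. Then (W3) fails by definition, and (W1) fails by Theorem \ref{dual}. The densities of the two processes are different nonnegative solutions of \eqref{spde} with $a=b=c=0$, so (W2) fails too.
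\fproof

Conditioning on $X(0)$ shows that, for an ambiguous control, uniqueness also fails from every starting point in a set of positive Lebesgue measure.

\section{Application to noisy observation control}
In \cite[Section 7]{DO} a control problem with noisy observations is replaced by a control problem for a Zakai equation, under the assumption that the unnormalized filter has a density. We now show that our criterion also governs that equation.

Let the signal have generator $A_u$, where the intensities may depend on the position $x$, on past observations and on the parameter $z$. Let the observation function $g$ be bounded and Borel, and let $R$ be the observation process, which is a Brownian motion under the reference measure. The Zakai equation is
\begin{equation}\label{zakai}
d\pi_t(\varphi)=\pi_t(A_u\varphi)dt+\pi_t(g\varphi)dR(t),\qquad\pi_0=Y_0\,dx;\qquad\varphi\in C_c^\infty(\R^d).
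\end{equation}
By a solution we mean a predictable process of nonnegative measures with $\bar\E\int_0^T\pi_t(\R^d)^2dt<\infty$.

\begin{theorem}
Fix a bounded Borel function $g$. The following are equivalent:
\begin{enumerate}
\item $\Sigma$ has at most one point.
\item For every predictable $u$ with values in a compact subset of $\U$, and every probability density $Y_0\in L^2$, equation \eqref{zakai} has at most one solution.
\end{enumerate}
When they hold, every solution has a density in $\mathcal L^2$.
\end{theorem}
\dproof
Assume 1. The mollification \eqref{moll} applies to measures, and $|(g\pi)*\eta_\varepsilon|\le\|g\|_\infty\,\pi*\eta_\varepsilon$. So the last part of the proof of Theorem \ref{suff} shows that $\pi$ has a density in $\mathcal L^2$. This density is the unique solution of \eqref{spde} with $B=R$, $a=c=0$ and $b=g(x)y$.

If 1 fails, take an ambiguous control and its two processes $X,X'$, independent of $R$. By It\^o's formula, as in the usual derivation of the Zakai equation \cite{BC},
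$$\pi_t(\varphi)=\E\Big[\varphi(X(t))\exp\Big(\int_0^tg(X)dR-\frac12\int_0^tg^2(X)ds\Big)\,\Big|\,R\Big]$$
solves \eqref{zakai}. So does the process $\pi'$ formed from $X'$. The means of $\pi_T$ and $\pi'_T$ are the laws of $X(T)$ and $X'(T)$, so $\pi\ne\pi'$.
\fproof

\section{Examples}
In this section an equation is called \emph{well posed} if it has a weak solution, unique in law, for every initial probability density in $L^2(\R^d)$. We use the standard equivalence between weak solutions and martingale problems.

\subsection{Control of the speed}
Take $A_0=0$ and $m=1$. Then $\Sigma$ lies on the unit circle, and it has at most one point exactly when $\Sigma\subset\{1\}$. Theorem \ref{main} gives:

\begin{coro}
Let $A$ be a L\'evy generator with symbol $\psi$. The martingale problem for $u(t,x)A$ is well posed for all positive Borel $u$, bounded and bounded away from zero, if and only if
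$$\im\psi(\xi)/|\psi(\xi)|\to0\quad\text{as }|\psi(\xi)|\to\infty .$$
Otherwise uniqueness fails for some $u$ with two values.
\end{coro}

For instance, let $\eta(t)$ be a strictly $\alpha$-stable process and consider
$$dX(t)=\beta(t,X(t^-))\,d\eta(t),$$
which corresponds to $u=\beta^\alpha$. The symbol is homogeneous. So the equation is well posed for all positive Borel $\beta$, bounded and bounded away from zero, if and only if $\eta$ is symmetric. Any skewness destroys uniqueness for some two-valued $\beta$, already on the line.

Exact symmetry is not needed in general. The gamma process, with $\psi(\xi)=\log(1-i\xi)$, satisfies the condition. The compensated gamma process does not.

\subsection{Control of the drift}
\begin{coro}
Let $\eta(t)$ be any L\'evy process in $\R^d$, with symbol $\psi$. The equation $dX(t)=\beta(t,X(t))dt+d\eta(t)$ is well posed for all bounded Borel $\beta$ if and only if
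$$\re\psi(\xi)/|\xi|\to\infty\quad\text{as }|\xi|\to\infty .$$
Otherwise uniqueness fails for some $\beta$ with two values.
\end{coro}
\dproof
Take $A_j=\partial/\partial x_j$ for $1\le j\le d$, and let $A_0$ be the generator of $\eta$. A bounded drift can be made to take values in a compact subset of $\U$ by moving a constant drift into $A_0$, which does not change $\re\psi_0$. If the condition holds, $\Sigma$ is empty. If it fails, $\Sigma$ contains a nonzero imaginary vector.
\fproof

\subsection{Several mechanisms}
Suppose that $d=1$ and that at least one of $A_0,\dots,A_m$ has a Gaussian part. Each $\psi_j(\xi)/\xi^2$ converges to half the Gaussian variance of $A_j$, so $\Sigma$ has at most one point. For such jump diffusions on the line, (W1)--(W3) therefore hold for every $K$, whatever the L\'evy measures are.

Both assumptions matter. If $d\ge2$, $A_0=0$, and $A_1,\dots,A_m$ are elliptic operators of pure second order, then we are in case 1 of Theorem \ref{main} when their matrices are all proportional, and in case 2 otherwise.

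On the line, take $A_0=0$ and two symmetric pure jump generators with the comparable L\'evy densities
$$|y|^{-1-\alpha}\qquad\text{and}\qquad(2+\cos\log|y|)\,|y|^{-1-\alpha};\qquad0<\alpha<2 .$$
For $0<\re s<2$ we have $I(s):=\int_\R(1-\cos y)|y|^{-1-s}dy=\pi/(\Gamma(1+s)\sin(\pi s/2))\ne0$. Hence
$$\frac{\psi_2(\xi)}{\psi_1(\xi)}=2+\re\Big(\frac{I(\alpha-i)}{I(\alpha)}\,|\xi|^{-i}\Big)$$
has no limit at infinity, and we are again in case 2. A controller who switches between any two positive mixtures of these mechanisms always determines the state. One who switches among three may fail to do so.

\end{document}
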